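# Beyond Polynomially Many Samples: Learning Mixtures of Product Distributions by Leveraging Cross-Group Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of product distributions, also known as latent class or Dawid–Skene models, are the standard description of answers collected from conditionally independent annotators. For a fixed number of classes and answer options, about $n/\varepsilon^2$ samples determine a mixture on $n$ annotators to total variation error $\varepsilon$. Known polynomial-time algorithms either need polynomially more samples or assume that the classes are well separated or well conditioned. We close this gap up to logarithmic factors. Our algorithm combines two procedures, Pairwise Subspace (PS) and Cross-group Regression (CR). For every fixed $k$, it properly learns an arbitrary mixture of $k$ product distributions from $\widetilde O(n/\varepsilon^2)$ samples in polynomial time. It makes no assumption on separation, rank, class weights or answer probabilities.

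## 1 Introduction

Many datasets record how a panel of annotators, sensors or models responded to items whose true class is never observed. The usual model takes the responses to be independent given the class (Dawid and Skene, 1979), so that their joint law is a mixture of $k$ product distributions. For fixed $k$ and a fixed answer alphabet, such a mixture can be learned in polynomial time (Feldman et al., 2008; Chen and Moitra, 2019). It can also be learned from $\widetilde O(n/\varepsilon^2)$ samples, by searching a cover of exponential size. The first guarantee is expensive in data and the second in time, which leads to the question we study:

> *Can a single algorithm learn every mixture of $k$ product distributions in polynomial time from a nearly optimal number of samples?*

This differs from parameter recovery, for which spectral methods are available under rank or separation conditions (Jain and Oh, 2014; Zhang et al., 2016). Without such conditions the parameters need not be identifiable. An algorithm must then estimate each combination of parameters as accurately as the distribution requires, without knowing in advance which combinations matter.

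The learning problem goes back to Kearns et al. (1994). To our knowledge the question above has been open even for $k=2$, where the sample bound of Freund and Mansour (1999) is quadratic in $n$. Discrete data cause three difficulties. A few annotators may hold information that nobody else can confirm. The noise level of an answer depends on the unknown class and may be zero. Finally, classes may be arbitrarily light, close together or far apart.

**Overview of Results.** We answer the question affirmatively. Given $m$ samples with $q$ answer options, our algorithm runs in time $(mn)^{O(k^3q)}$ and returns a mixture $\widehat P$ of at most $k$ product distributions with

$$d_{\rm TV}(P,\widehat P)\le C_{k,q}\,\log^{2k+2}(mn)\,\sqrt{n/m}.$$

This is Theorem 5.1. The rate $\sqrt{n/m}$ cannot be improved even for $k=1$.

The algorithm divides the annotators into random groups. PS uses correlations between groups either to split the classes into two well-separated sets or to estimate the parameters at the slow rate $(n/m)^{1/4}$. CR then regresses each group's answers on a few likelihood-weighted votes of the other annotators. Our main structural result, Theorem 4.1, shows that such regressions control the entire first-order effect of parameter error on the distribution. The remaining effect is quadratic, so the slow rate is squared.

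As a by-product, nearly linearly many unlabeled items and logarithmically many labeled ones suffice to compete with the Bayes-optimal aggregator in every Dawid–Skene model (Corollary 5.3).

**Additional Discussions on Related Works.** The closest work on *discrete mixtures* is that of Feldman et al. (2008) and Chen and Moitra (2019), whose sample bounds are large polynomials in $n/\varepsilon$. The closest work on *sample-optimal efficient estimation* concerns Gaussian mixtures with identity covariance and bounded means. There Doss et al. (2023) asked the analogous question and He and Cheng (2026) answered it. Appendix A compares these results and credits the techniques we borrow.

## 2 Model

There are $n$ annotators and $q\ge2$ answer options. Each item has a hidden class $Z\in[k]$ with $\Pr(Z=z)=w_z$. Given $Z=z$, annotator $i$ answers $a$ with probability $\mu_z(i,a)$, independently of the others.

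We encode the answers as a matrix $X\in\{0,1\}^{n\times q}$ with one nonzero entry per row, and put $N=nq$. Let $\Delta$ be the set of nonnegative $n\times q$ matrices whose rows sum to one. For $\mu\in\Delta$, let $P_\mu$ be the product law with mean $\mu$. We observe $m$ independent samples from

$$P=\sum_z w_zP_{\mu_z}.$$

We write $\mathbb E_z$ for expectation under $P_{\mu_z}$. We treat $n\times q$ matrices as vectors, with products and quotients taken entrywise. For $A\subseteq[n]$, the vector $v^A$ keeps the rows of $v$ in $A$ and sets the others to zero.

Throughout, $\ell=\log(mN)$. Constants, including those hidden by $\lesssim$, depend only on $k$ and $q$. We may assume that $m$ exceeds a large constant. An event is *likely* if it has probability at least $1-1/(1000k)$.

### 2.1 Advice and Calls

We first design an algorithm that receives *advice*: a short list of numbers that may depend on $P$ and on the data. Each number is a multiple of $(mN)^{-10}$ with magnitude at most $2mN$. Section 5 removes the advice by trying all possibilities. Rounding is harmless (Appendix B.4), so we suppress it elsewhere.

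The algorithm is recursive, and until Section 5 we describe a single *call*. A call receives three independent batches of $m_0\le m$ samples from a mixture of $k'\le k$ classes, which we again denote by $P$. We set

$$\rho=\sqrt{N/m_0}$$

and assume $\rho\ell\le c_0$ for a sufficiently small constant $c_0$.

### 2.2 Pre-processing

Let $p=\sum_zw_z\mu_z$, and let $\hat p$ be the mean of the first batch. Put

$$r=\hat p+1/N,\qquad \theta_z=\mu_z-\hat p.$$

**Proposition 2.1.** *It is likely that $p\le2r$ entrywise and $\sum(p-\hat p)^2/r\le1$.*

We use two norms, with sums running over all entries:

$$|v|_r=\Big(\sum v^2/r\Big)^{1/2},\qquad \|v\|=\max_{f\in\mathcal F}\langle f,v\rangle,\qquad \mathcal F=\Big\{f:\|f\|_\infty\le1,\ \sum rf^2\le1\Big\}.$$

Both are monotone in the absolute values of the entries, and $\|v\|\le|v|_r$. If $f\in\mathcal F$, then $f^2\in\mathcal F$ and $\langle f^2,\hat p\rangle\le1$. The first norm suits estimation. The second controls total variation, even when some probabilities vanish.

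**Proposition 2.2.** *Let $F(\mu)=\mathbb E_{P_\mu}\varphi$ with $|\varphi|\le1$, viewed as a polynomial that is linear in each row of $\mu$. If $\mu\in\Delta$ satisfies $\|\mu-\hat p\|\le R$, and $v_1,\dots,v_s$ have zero row sums, then*

$$|D^sF(\mu)[v_1,\dots,v_s]|\le\sqrt{s!}\,(2R+4)^s\prod_{t=1}^s\|v_t\|.$$

Next we give every annotator an independent uniform color in $[2k]$. A single color may miss an exceptionally informative annotator, so we set a few annotators aside.

**Proposition 2.3.** *There are a constant $\kappa$ and disjoint sets $H_1,\dots,H_{2k}\subseteq[n]$ of size at most $2k$, determined by $P$ and $\hat p$, with the following property. Let $H=\bigcup_jH_j$ and $L=[n]\setminus H$. Let $B_j$ be the annotators in $L$ of color $j$, and let $A_j=H_j\cup B_j$. It is likely that, for all $j$ and all $v\in\operatorname{span}\{\theta_z\}$,*

$$|v^L|_r\le\kappa|v^{A_j}|_r,\qquad \|v^L\|\le\kappa\|v^{A_j}\|.\tag{1}$$

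We call the annotators in $H$ *anchors*. There are at most $4k^2$ of them, so their identities and parameters can be given as advice. From now on we condition on the events of Propositions 2.1 and 2.3.

## 3 Leveraging Pairwise Information

Let $Y=(X-\hat p)/\sqrt r$ and $B_j^c=[n]\setminus B_j$. Conditional independence gives

$$\Gamma_j:=\mathbb E\big[Y^{B_j}(Y^{B_j^c})^\top\big]=\sum_zw_z\big(\theta_z^{B_j}/\sqrt r\big)\big(\theta_z^{B_j^c}/\sqrt r\big)^\top.$$

This matrix has rank at most $k$ and contains no noise-variance term. The normalization by $r$ is a poor one for classes far from $\hat p$, but such classes can be split off.

A *clean split* consists of a test $\langle h,X\rangle\ge t$ and a partition of the classes into two nonempty sets, one for each outcome. A sample from any class must give the outcome assigned to that class with probability at least $1-2(mN)^{-3}$.

**Lemma 3.1.** *There is $\Lambda=C_0\ell$ such that, if $f\in\mathcal F$ and $\max_z|\langle f,\theta_z\rangle|\ge\Lambda$, then some $h\in\{f,f^2\}$ and some integer $t\in[-n,n]$ give a clean split.*

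---

**Algorithm 1: Pairwise Subspace (PS)**

1. For each $j$, estimate $\Gamma_j$ by its average $\widehat\Gamma_j$ over the second batch. Let $\Pi_j$ project onto its top $k$ left singular vectors, within the coordinates of $B_j$.
2. To estimate class $z$, read from the advice $H$, $\mu_z^H$ and the coordinates of each $\Pi_j(\theta_z^{B_j}/\sqrt r)$. Form the matrix equal to $\mu_z$ on $H$ and to $\hat p+\sqrt r\,\Pi_j(\theta_z^{B_j}/\sqrt r)$ on $B_j$. Let $\tilde\mu_z$ be its $|\cdot|_r$-projection onto $\Delta$, and let $\tilde\theta_z=\tilde\mu_z-\hat p$.
3. As advised, either return $\tilde\mu_1,\dots,\tilde\mu_{k'}$, or return a test built as in Lemma 3.1 from one of these vectors:
   - $f=1/(Nr)$;
   - $f=\lambda\tilde\theta_z/r$ clipped to $[-c,c]$, for advised $z,\lambda,c$;
   - a maximizer $f\in\mathcal F$ of $\langle f,\tilde\theta_z\rangle$, for an advised $z$.

---

**Theorem 3.2.** *Let $\delta=C\rho\ell^2$ for a large constant $C$. It is likely that at least one of the following holds.*

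*(a) With $O(k^2q)$ advice numbers, PS returns a clean split.*

*(b) With $O(k^2k'q)$ advice numbers, PS returns estimates satisfying*

$$\sum_zw_z|\tilde\mu_z-\mu_z|_r^2\le\delta,$$

*and every class with $w_z\ge\delta$ has $\|\theta_z\|\lesssim\ell$.*

In case (b), we call class $z$ *major* if $w_z\ge\delta$ and *minor* otherwise.

## 4 Leveraging Higher-order Information

PS has parameter error about $\sqrt\rho$, whereas we want distributional error about $\rho$. For intuition, take two equally likely classes and binary annotators with accuracies $(1+a_i)/2$, where $\|a\|_2$ is small. The law of the answers is then within $O(\|a\|_2^2)$ of uniform, and errors in $a$ hardly matter. Now add one annotator who is always right. Errors in $a$ matter linearly, but regression on the new annotator estimates $a$ at the fast rate. We show that this balance holds in every mixture.

### 4.1 Votes Control the First-order Error

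A *vote for group $j$* is a function $g(X)\in[-1,1]$ that depends only on annotators outside $B_j$. Let $\mathcal G_j$ be the set of these votes. Each vote gives a linear equation for the parameters of the group:

$$\mathbb E\big[g(X)X^{B_j}\big]=\sum_zw_z\,\mathbb E_z[g]\,\mu_z^{B_j}.\tag{2}$$

**Theorem 4.1.** *Let $S$ be a set of classes and let $R\ge\ell$. For $z\in S$, let $\hat\mu_z=\mu_z+e_z\in\Delta$, where $e_z$ is supported on $L$. Suppose that $\|\mu_z-\hat p\|\le R$ and $\|\hat\mu_z-\hat p\|\le R$ for all $z\in S$. Define*

$$\beta=\max_j\sup_{g\in\mathcal G_j}\Big\|\sum_{z\in S}w_z\,\mathbb E_z[g]\,e_z^{B_j}\Big\|.$$

*Then*

$$\Big\|\sum_{z\in S}w_z(P_{\hat\mu_z}-P_{\mu_z})\Big\|_1\lesssim R^{2k-1}\Big(\beta+\frac Rm\Big)+R^2\sum_{z\in S}w_z\|e_z\|^2.$$

The proof uses the fact that, on $k$ points, a smooth function agrees with a polynomial of degree less than $k$. By (1), each linear factor of such a polynomial can be measured on a separate group. Conditional independence then turns the product of these measurements into a vote.

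### 4.2 From All Votes to a Few Weighted Votes

The coarse estimates let us represent all of $\mathcal G_j$ by $k'$ votes. For $a\in[-1,1]^{k'}$ with entries in $m^{-1}\mathbb Z$, define

$$g_a(X)=\operatorname{sign}\Big(\sum_za_zP_{\tilde\mu_z}(X^{B_j^c})\Big),$$

where $P_{\tilde\mu_z}(X^{B_j^c})$ is the marginal probability of the answers outside $B_j$. For any vote $g$, let $\tilde u(g)=(\mathbb E_{P_{\tilde\mu_z}}g)_z$.

A *barycentric spanner* of a finite set of vectors is a subset that represents every member with coefficients in $[-1,1]$. A maximum-volume basis of the span is such a subset, by Cramer's rule.

---

**Algorithm 2: Cross-group Regression (CR)**

Read the weights $w_z$ from the advice and set $\hat\mu_z^H=\mu_z^H$. For each $j$:

1. Read from the advice $k'$ grid points whose votes $g_1,\dots,g_{k'}$ give a barycentric spanner of $\{\tilde u(g_a)\}_a$, with repetitions allowed. Also read $M_{sz}=w_z\mathbb E_z[g_s]$.
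2. Let $y_s$ be the average of $g_s(X)X^{B_j}$ over the third batch.
3. Set $(\hat\mu_z^{B_j})_z$ to a minimizer of
$$\Phi_j(\nu)=\sum_s\Big|y_s-\sum_zM_{sz}\nu_z\Big|_r^2+\rho\sum_zw_z\big|\nu_z-\tilde\mu_z^{B_j}\big|_r^2,$$
over matrices $\nu_z$ supported on $B_j$ whose rows there are probability vectors.

---

**Theorem 4.2.** *In case (b) of Theorem 3.2, CR uses $O(k^2k')$ further advice numbers, and it is likely that*

$$d_{\rm TV}\Big(P,\sum_zw_zP_{\hat\mu_z}\Big)\lesssim\rho\,\ell^{2k+2},\qquad \sum_zw_z\,d_{\rm TV}(P_{\mu_z},P_{\hat\mu_z})\lesssim\sqrt\rho\,\ell^2.$$

## 5 Learning Without Advice

The full algorithm starts with PS on the whole mixture. After a split it recurses on both sides with fresh samples, and otherwise it runs CR. Trying every advice string gives a list of candidate mixtures. Held-out samples then select one of them.

**Theorem 5.1.** *Fix $k\ge1$ and $q\ge2$. There is a randomized algorithm that, given $m\ge2$ samples from any mixture $P$ of $k$ product distributions on $[q]^n$, runs in time $C_{k,q}(mn)^{O(k^3q)}$. With probability at least $0.9$, it outputs a mixture $\widehat P$ of at most $k$ product distributions with*

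$$d_{\rm TV}(P,\widehat P)\le C_{k,q}\log^{2k+2}(mn)\sqrt{n/m}.$$

**Corollary 5.2.** *For fixed $k$ and $q$, these mixtures can be properly learned to total variation error $\varepsilon$ in time $\operatorname{poly}(n/\varepsilon)$ from $O\big(n\varepsilon^{-2}\log^{4k+4}(2n/\varepsilon)\big)$ samples.*

A single product distribution already requires $\Omega(n/\varepsilon^2)$ samples (see Canonne et al., 2017). Hence polynomial running time costs at most a polylogarithmic factor in sample size.

The candidate list also helps to aggregate answers. Unlabeled data may not identify the classes, but a few labels are enough to choose a good rule from the list.

**Corollary 5.3.** *Fix $k$ and $q$, and let $\gamma\in(0,1)$. Given $O(n\gamma^{-4}\log^8(2n/\gamma))$ unlabeled items and $O(\gamma^{-2}\log(2n/\gamma))$ labeled items, a polynomial-time algorithm returns a rule for predicting $Z$ from $X$. With probability at least $0.9$, its error exceeds the Bayes error by at most $\gamma$.*

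## 6 Conclusion and Discussion

We have shown that mixtures of a fixed number of product distributions over a fixed alphabet can be learned in polynomial time at the minimax rate, up to logarithmic factors. Pairwise correlations make the quadratic part of the error small, and regression on weighted votes removes the linear part.

Several questions remain. Can the logarithms be removed? Can the constants, which grow quickly with $k$ and $q$, be made moderate? Can the exponent $O(k^3)$ for binary answers be lowered while keeping the sample size? Does the result survive adversarial corruption of a small fraction of the items?

## A Omitted Details in Section 1

### A.1 Related Works

**Mixtures of product distributions.** Freund and Mansour (1999) and Cryan et al. (2001) gave polynomial-time algorithms for two classes. For binary answers and general $k$, Feldman et al. (2008) obtained time $(n/\varepsilon)^{O(k^3)}$. Chen and Moitra (2019) improved the exponent to $O(k^2)$, and proved that it must grow with $k$ for statistical query algorithms. Our improvement is in sample size. From these two papers we take the strategy of enumerating the parameters of a few coordinates and solving linear equations for the rest.

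Under additional assumptions, Chaudhuri and Rao (2008) cluster using correlations across a random split of the coordinates, which is also the statistic behind PS. Jain and Oh (2014), Zhang et al. (2016) and Gordon et al. (2024) recover parameters under rank or separation conditions. Zhang et al. also follow a spectral estimate with a refinement based on estimated posteriors.

**Gaussian mixtures.** Acharya et al. (2014) combine spectral projection (Vempala and Wang, 2004) with enumeration and hypothesis selection. For identity covariance and bounded means, Doss et al. (2023) prove the minimax Hellinger rate $\sqrt{n/m}$ through low-order moments, and attain $(n/m)^{1/4}$ efficiently for general $k$. He and Cheng (2026) attain the sharp rate efficiently. We share their principle of correcting a coarse second-moment subspace with further vector-valued moments. Their setting has known noise and rotational symmetry, and ours has neither. Splitting off distant classes recursively is a standard device (Moitra and Valiant, 2010).

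**Other tools.** Barycentric spanners are due to Awerbuch and Kleinberg (2008). The norm $\|\cdot\|$ is a weighted form of the classical $K$-functional between $\ell_1$ and $\ell_2$. The interpolation in Appendix D.1 is an elementary version of that of Kergin (1980).

## B Omitted Details in Section 2

We use Bernstein's inequality in the following form. If $\|h\|_\infty\le1$ and $\langle h^2,\mu\rangle\le V$, then

$$P_\mu\Big(|\langle h,X-\mu\rangle|\ge10(\sqrt{V\ell}+\ell)\Big)\le2(mN)^{-3}.\tag{3}$$

### B.1 Proof of Proposition 2.1

Entries with $p\le2/N$ satisfy $p\le2r$ automatically. For any other entry, Chernoff's bound gives

$$\Pr(\hat p<p/2)\le e^{-m_0p/8}\le e^{-1/(4\rho^2)}.$$

Since $\rho\le c_0/\ell$, a union bound over the entries proves the first claim. When it holds, $|p-\hat p|_r^2\le2\sum_{p>0}(p-\hat p)^2/p$. The right side has expectation at most $2\rho^2$, so Markov's inequality proves the second claim. ∎

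### B.2 Proof of Proposition 2.2

Define $|\cdot|_\mu$ and $\|\cdot\|_\mu$ like our two norms, with $\mu$ in place of $r$. Here $|v|_\mu$ is finite only if $v$ vanishes wherever $\mu$ does.

*Comparing the norms.* Suppose $\|f\|_\infty\le1$ and $\sum\mu f^2\le1$. Let $b^2=\max(1,\sum rf^2)$. Both $f/b$ and $f^2/b$ lie in $\mathcal F$, so

$$b^2\le1+\langle f^2,\hat p\rangle\le2+|\langle f^2,\mu-\hat p\rangle|\le2+bR.$$

Thus $b\le R+2$, and hence $\|v\|_\mu\le(R+2)\|v\|$ for all $v$.

*Decomposing a direction.* By convex duality, $v_t=v_t'+v_t''$ with $|v_t'|_\mu+\|v_t''\|_1=\|v_t\|_\mu$. Let $c_i$ be the sum of row $i$ of $v_t'$, so that row $i$ of $v_t''$ sums to $-c_i$. Move $c_i\mu(i,\cdot)$ from $v_t'$ to $v_t''$. This is an orthogonal projection of $v_t'$, and it at most doubles $\|v_t''\|_1$. We may therefore assume that $v_t'$ has zero row sums and

$$|v_t'|_\mu+\|v_t''\|_1\le(2R+4)\|v_t\|.$$

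*Bounding the derivative.* Writing $x\in[q]^n$ for an answer vector, we have

$$D^sF(\mu)[v_1,\dots,v_s]=\sum_{i_1,\dots,i_s\text{ distinct}}\ \sum_x\varphi(x)\prod_tv_t(i_t,x_{i_t})\prod_{i\notin\{i_1,\dots,i_s\}}\mu(i,x_i).$$

Expand each $v_t$, and consider the term that uses $v_t'$ exactly for $t\in I$. Fix the annotators and answers in the factors with $t\notin I$. These choices have total absolute weight at most $\prod_{t\notin I}\|v_t''\|_1$.

What remains is the $P_\mu$-expectation of a function bounded by one, multiplied by

$$Q=\sum_{(i_t)_{t\in I}}\ \prod_{t\in I}\psi_{t,i_t},\qquad \psi_{t,i}=\frac{v_t'(i,x_i)}{\mu(i,x_i)}.$$

The indices in this sum are distinct and avoid the fixed annotators. The $\psi_{t,i}$ are centered and independent across $i$. Two tuples therefore contribute to $\mathbb EQ^2$ only if one is a permutation of the other. By Cauchy–Schwarz, each permutation contributes at most $\prod_{t\in I}|v_t'|_\mu^2$. Hence $\mathbb E|Q|\le\sqrt{s!}\prod_{t\in I}|v_t'|_\mu$.

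Summing over $I$ bounds the derivative by $\sqrt{s!}\prod_t(|v_t'|_\mu+\|v_t''\|_1)$. ∎

### B.3 Proof of Proposition 2.3

Let $E=\operatorname{span}\{\theta_z\}$ and $J=2k$, and let $\|\cdot\|_*$ be either norm. To entry $(i,a)$ associate the functional $v\mapsto v(i,a)\|\mathbf 1_{(i,a)}\|_*$ on $E$.

For $j=1,\dots,J$ in turn, and for each norm, choose a barycentric spanner of the functionals belonging to annotators outside $H_1\cup\dots\cup H_{j-1}$. Let $H_j$ consist of the annotators that appear in either spanner. Then $|H_j|\le2k$, and

$$\|v^{\{i\}}\|_*\le kq\,\|v^{H_j}\|_*\qquad(i\in L,\ v\in E).\tag{4}$$

Fix $j$, a norm, and a small constant $\alpha\in(0,1)$. Define seminorms on $E$ by

$$\sigma(v)=\max\big(\|v^L\|_*,\ \|v^{H_j}\|_*/\alpha\big),\qquad \sigma'(v)=\max\big(\|v^{B_j}\|_*,\ \|v^{H_j}\|_*/\alpha\big).$$

Then $\sigma'\le\sigma$, and $\sigma$ does not depend on the colors.

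Fix $v$ with $\sigma(v)=1$. If $\|v^{H_j}\|_*=\alpha$, then $\sigma'(v)=1$. Otherwise $\|v^L\|_*=1$. Take $f$ of dual norm one with $\langle f,v^L\rangle=1$ and with signs matching those of $v$. The numbers $c_i=\langle f,v^{\{i\}}\rangle$, $i\in L$, sum to one. By (4) they lie in $[0,kq\alpha]$. Chernoff's bound now shows that

$$\sigma'(v)\ge\sum_{i\in B_j}c_i\ge\frac1{2J}$$

except with probability $e^{-1/(8Jkq\alpha)}$.

Modulo its kernel, the unit sphere of $\sigma$ has a $1/(4J)$-net of size at most $(1+8J)^k$. Choose $\alpha$ so that $2J(1+8J)^ke^{-1/(8Jkq\alpha)}\le1/(1000k)$. It is then likely that the last display holds on the net, for every $j$ and both norms. Since $\sigma'\le\sigma$, it follows that $\sigma'\ge\sigma/(4J)$ on all of $E$. This gives (1) with $\kappa=4J/\alpha$. ∎

### B.4 Rounding

Since $r\ge1/N$, every point of $\Delta$ has $|\cdot|_r$-norm at most $N$. Rounding the advice thus changes the vectors, inner products and objective values in our proofs by $O((mN)^{-4})$. Singular subspaces and convex programs can be computed in polynomial time with this error in the guarantees we use. All our bounds are of order at least $\rho^2\ge1/m$, so they absorb these changes.

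We round probability vectors so that they remain probability vectors. We round $\lambda$ and $c$ downward, which preserves $f\in\mathcal F$. The thresholds $t$ and the vote parameters $a$ are chosen on a grid after the other quantities are fixed, so they need no rounding.

## C Omitted Details in Section 3

### C.1 Proof of Lemma 3.1

Let $V=\max_z\langle f^2,\mu_z\rangle$ and $u=10(\sqrt{V\ell}+\ell)$. Inequality (3) applies with this $V$ to both $f$ and $f^2$, under every class. Let $C_1$ be a large constant.

- If $V\ge C_1\ell$, take $h=f^2$. The means $\langle h,\mu_z\rangle$ have maximum $V$ and weighted average $\langle f^2,p\rangle\le2$. Their range is at least $V-2$.
- If $V<C_1\ell$, take $h=f$. The weighted average of the numbers $\langle f,\theta_z\rangle$ is $\langle f,p-\hat p\rangle\in[-1,1]$. The range of the means is at least $\Lambda-1$.

Choosing first $C_1$ and then $C_0$ large makes the range at least $k(2u+2)$ in both cases. Two consecutive means then differ by at least $2u+2$. Some integer $t$ between them is at distance at least $u$ from every mean, and (3) shows that it gives a clean split. ∎

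### C.2 Proof of Theorem 3.2

**Step 1: rare answers.** The vector $f_0=1/(Nr)$ lies in $\mathcal F$, and $\langle f_0,\hat p\rangle\le1$. If some $|\langle f_0,\theta_z\rangle|\ge\Lambda$, Lemma 3.1 gives case (a). We may therefore assume $\langle f_0^2,\mu_z\rangle\le\langle f_0,\mu_z\rangle\le\Lambda+1$ for all $z$.

Since $(X-\hat p)^2\le X+\hat p$, we have $\|Y\|_2^2\le N(\langle f_0,X\rangle+1)\le N(n+1)$. Together with (3), this gives

$$\max_z\mathbb E_z\|Y\|_2^2\lesssim N\ell,\qquad \mathbb E\max_{t\le m_0}\|Y_t\|_2^4\lesssim N^2\ell^2,\tag{5}$$

where the $Y_t$ come from the second batch.

**Step 2: concentration.** Let $T=\sum_zw_z|\theta_z|_r^2$. The covariance of $X$ in class $z$ is at most $\operatorname{diag}(\mu_z)$, and $p\le2r$. Hence $\|\mathbb EYY^\top\|_{\rm op}\le2+T$.

We use the following bound of Tropp (2016, Theorem I). Let $S_t$ be independent centered matrices with at most $N$ rows and columns, and let

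$$v=\max\Big(\Big\|\sum_t\mathbb ES_tS_t^\top\Big\|_{\rm op},\ \Big\|\sum_t\mathbb ES_t^\top S_t\Big\|_{\rm op}\Big).$$

Then, for a universal constant $C$,

$$\mathbb E\Big\|\sum_tS_t\Big\|_{\rm op}\le C\sqrt{v\log(2N)}+C\log(2N)\Big(\mathbb E\max_t\|S_t\|_{\rm op}^2\Big)^{1/2}.$$

Take $S_t=\big(Y_t^{B_j}(Y_t^{B_j^c})^\top-\Gamma_j\big)/m_0$. By conditional independence,

$$\mathbb E\Big[\|Y^{B_j^c}\|_2^2\,Y^{B_j}(Y^{B_j})^\top\Big]\preceq\Big(\max_z\mathbb E_z\|Y\|_2^2\Big)\,\mathbb E\big[Y^{B_j}(Y^{B_j})^\top\big],$$

and the same holds with $B_j$ and $B_j^c$ exchanged. By (5), $v\lesssim\rho^2\ell(1+T)$, and the second term in Tropp's bound is $\lesssim\rho^2\ell^2\le\rho\ell$. By Markov's inequality, it is likely that for all $j$,

$$\|\widehat\Gamma_j-\Gamma_j\|_{\rm op}\lesssim\rho\ell\sqrt{1+T}.$$

**Step 3: the subspace.** Let $U$ and $U'$ have columns $\sqrt{w_z}\,\theta_z^{B_j}/\sqrt r$ and $\sqrt{w_z}\,\theta_z^{B_j^c}/\sqrt r$, so that $\Gamma_j=UU'^\top$. Put $U_\perp=(I-\Pi_j)U$. The set $B_j^c$ contains a whole group $A_{j'}$, so (1) gives

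$$U_\perp^\top U_\perp\preceq U^\top U\preceq\kappa^2U'^\top U'.$$

It follows that

$$\|U_\perp\|_{\rm op}^4\le\kappa^2\|U_\perp U'^\top U'U_\perp^\top\|_{\rm op}=\kappa^2\|(I-\Pi_j)\Gamma_j\|_{\rm op}^2\le4\kappa^2\|\widehat\Gamma_j-\Gamma_j\|_{\rm op}^2.$$

The last step holds because $\Gamma_j$ has rank at most $k$, so the $(k+1)$-st singular value of $\widehat\Gamma_j$ is at most $\|\widehat\Gamma_j-\Gamma_j\|_{\rm op}$.

The matrix $U_\perp$ has at most $k$ columns, and projection onto $\Delta$ cannot increase the error. Summing over $j$ gives

$$\sum_zw_z|\tilde\mu_z-\mu_z|_r^2\lesssim\rho\ell\sqrt{1+T}.\tag{6}$$

**Step 4: $T\ge100k\Lambda^2$.** Choose $z$ with $w_z|\theta_z|_r^2\ge T/k$. By (6) and $\rho\ell\le c_0$, we have $|\tilde\theta_z-\theta_z|_r\le|\theta_z|_r/2$.

Every entry of $\theta_z$ has magnitude at most $\max(\mu_z,\hat p)\le2r/w_z$. Let $\bar\theta$ be $\tilde\theta_z$ clipped entrywise to $[-2r/w_z,2r/w_z]$, which cannot increase its error. Put

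$$b=\max(|\bar\theta|_r,\ 2/w_z),\qquad f=\bar\theta/(br).$$

Then $f\in\mathcal F$, and $f$ has the second form in Algorithm 1, with $\lambda=1/b$ and $c=2/(bw_z)$. Moreover,

$$\langle f,\theta_z\rangle\ge\frac{|\theta_z|_r^2}{2b}\ge\min\Big(\frac{|\theta_z|_r}3,\ \frac{w_z|\theta_z|_r^2}4\Big)\ge3\Lambda.$$

Lemma 3.1 gives case (a).

**Step 5: $T<100k\Lambda^2$.** Now the left side of (6) is at most $\delta$. In particular, $|\tilde\theta_z-\theta_z|_r\le1$ whenever $w_z\ge\delta$. If such a class has $\|\theta_z\|>\Lambda+3$, the third choice of $f$ in Algorithm 1 satisfies

$$\langle f,\theta_z\rangle\ge\|\tilde\theta_z\|-1\ge\|\theta_z\|-2>\Lambda+1,$$

and we are in case (a). Otherwise case (b) holds.

Estimating one class takes $O(k^2q)$ advice numbers. Case (a) estimates at most one class, and case (b) estimates $k'$ classes. ∎

## D Omitted Details in Section 4

### D.1 Proof of Theorem 4.1

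Write $S=\{1,\dots,d\}$ with $d\le k$. We use Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. For a subspace under $\|\cdot\|$, the Hahn–Banach theorem represents these functionals by members of $\mathcal F$.

**Step 1: linearization.** It suffices to bound $\sum_{z\in S}w_z(\mathbb E_{P_{\hat\mu_z}}\varphi-\mathbb E_z\varphi)$ for $|\varphi|\le1$. The anchors have at most $q^{4k^2}$ answer patterns, so we may treat each pattern $x$ separately.

Let $\pi_z=\prod_{i\in H}\mu_z(i,x_i)$. Let $F(\mu)$ be the $P_\mu$-expectation of $\varphi$ with the anchors' answers fixed to $x$, regarded as a polynomial in $\mu^L$. By Proposition 2.2 and Taylor's theorem, the pattern contributes

$$\sum_{z\in S}w_z\pi_z\big(F(\hat\mu_z)-F(\mu_z)\big)=\sum_j\sum_{z\in S}w_z\pi_zDF(\mu_z)[e_z^{B_j}]+O\Big(R^2\sum_{z\in S}w_z\|e_z\|^2\Big).$$

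Fix $j$. Take an Auerbach basis $(v_b)$ of $\operatorname{span}\{e_z^{B_j}\}$, with coordinate functionals $h_b\in\mathcal F$. The $j$-th linear term equals

$$\sum_b\Big\langle h_b,\ \sum_{z\in S}w_z\,\pi_zDF(\mu_z)[v_b]\ e_z^{B_j}\Big\rangle.$$

Fix $b$ and put $G(\mu)=DF(\mu)[v_b]$. Since $\|e_z\|\le2R$, the theorem follows once we find $g\in\mathcal G_j$ and $0\le K\lesssim R^{2k-1}$ with

$$\big|\pi_zG(\mu_z)-K\,\mathbb E_zg\big|\lesssim R^{2k-1}/m\qquad(z\in S).\tag{7}$$

**Step 2: interpolating $G$.** Let $\nu_z=\hat p+\theta_z^L\in\Delta$, so that $G(\nu_z)=G(\mu_z)$. On the convex hull of these points, Proposition 2.2 bounds the derivatives of $G$ of orders $0,\dots,k-1$ by $O(R^k)$.

Take an Auerbach basis $(u_a)$ of $\operatorname{span}\{\nu_z-\nu_1\}$, with functionals $f_a\in\mathcal F$. For $\nu$ in the convex hull,

$$G(\nu)=G(\nu_1)+\sum_a\langle f_a,\nu-\nu_1\rangle G_a(\nu),\qquad G_a(\nu)=\int_0^1DG\big(\nu_1+\tau(\nu-\nu_1)\big)[u_a]\,d\tau.$$

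Each $G_a$ satisfies the same derivative bounds up to one order less. Expand it in the same way around $\nu_2$, and continue.

After $d-1$ rounds, each remaining function is multiplied by a product that vanishes at $\nu_1,\dots,\nu_{d-1}$. Replacing that function by its value at $\nu_d$ therefore changes nothing at any $\nu_z$. Thus, as a function of $z\in S$, the value $G(\mu_z)$ is a linear combination of products

$$\prod_{t=1}^s\langle f_t,\theta_z^L-\theta_t^L\rangle,\qquad s\le k-1,\quad f_t\in\mathcal F,\tag{8}$$

with total absolute coefficient $\lesssim R^k$.

**Step 3: reducing the anchor product.** For any $d$ distinct anchors $i_1,\dots,i_d$ and every $z\in S$,

$$\prod_{t=1}^d\big(\mu_z(i_t,x_{i_t})-\mu_t(i_t,x_{i_t})\big)=0,$$

because the factor with $t=z$ vanishes. Expanding this identity writes a product over $d$ anchors in terms of products over proper subsets. The coefficients lie in $[-1,1]$ and do not depend on $z$. Repeating the reduction writes $\pi_z$ as a linear combination of products

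$$\prod_{i\in I}\mu_z(i,x_i),\qquad I\subseteq H,\quad|I|\le k-1,\tag{9}$$

with total absolute coefficient $\lesssim1$.

**Step 4: building the vote.** Fix one product of the form (8) and one of the form (9). At least $k$ of the $2k$ groups are different from $A_j$ and disjoint from $I$. Assign a distinct such group $A^{(t)}$ to each $t\le s$.

By (1), the map $v^{A^{(t)}}\mapsto\langle f_t,v^L\rangle$, for $v\in\operatorname{span}\{\theta_z\}$, is a well-defined linear functional of norm at most $\kappa$. Hahn–Banach gives $f_t'\in\kappa\mathcal F$, supported on $A^{(t)}$, with $\langle f_t',\theta_z\rangle=\langle f_t,\theta_z^L\rangle$ for all $z$. Define

$$\xi_t=\langle f_t',X-\hat p\rangle-\langle f_t,\theta_t^L\rangle.$$

For $z\in S$, the mean $\mathbb E_z\xi_t$ is the $t$-th factor of (8) and has magnitude at most $2R$. Also $\langle(f_t'/\kappa)^2,\mu_z\rangle\le1+R$, and $|\xi_t|\le2\kappa n+R$ always. By (3) and $R\ge\ell$, clipping $\xi_t$ to $[-CR,CR]$ for a large constant $C$ changes its mean by $O(R/m)$. Call the clipped variable $\bar\xi_t$.

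The function

$$\prod_{i\in I}X(i,x_i)\prod_{t=1}^s\bar\xi_t$$

does not depend on the annotators in $B_j$ and has magnitude $O(R^{k-1})$. Its factors involve disjoint sets of annotators. Its mean in class $z$ is therefore the product of (8) and (9), up to $O(R^{k-1}/m)$.

Summing these functions with the coefficients from Steps 2 and 3 gives a function bounded by some $K\lesssim R^{2k-1}$. Dividing it by $K$ gives a vote satisfying (7). ∎

### D.2 Proof of Theorem 4.2

**Step 1: the regression.** The votes $g_s$ are determined before the third batch is drawn. By (2), $\mathbb Ey_s=\sum_zM_{sz}\mu_z^{B_j}$, and

$$\mathbb E|y_s-\mathbb Ey_s|_r^2\le\frac1{m_0}\sum\frac pr\le2\rho^2.$$

It is therefore likely that the true parameters have $\Phi_j\lesssim\rho^2+\rho\delta\lesssim\rho\delta$ for every $j$. The minimizers satisfy the same bound. With $e_z=\hat\mu_z-\mu_z$, the triangle inequality gives

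$$\Big|\sum_zM_{sz}e_z^{B_j}\Big|_r\lesssim\sqrt{\rho\delta}\le\delta,\qquad\sum_zw_z|e_z|_r^2\lesssim\delta.\tag{10}$$

For a major class, $|\tilde\mu_z-\mu_z|_r\le1$ and $|e_z|_r\lesssim1$. Hence $\mu_z$, $\tilde\mu_z$ and $\hat\mu_z$ are all within $R=C\ell$ of $\hat p$ in the norm $\|\cdot\|$.

Let $\eta_z=d_{\rm TV}(P_{\mu_z},P_{\tilde\mu_z})$. Proposition 2.2 with $s=1$ gives $\eta_z\lesssim\ell|\tilde\mu_z-\mu_z|_r$ for major classes. The minor classes have total weight at most $k\delta$. Thus

$$\sum_zw_z\eta_z^2\lesssim\ell^2\delta.\tag{11}$$

**Step 2: passing to all votes.** Let $g\in\mathcal G_j$. Given $b\in\mathbb R^{k'}$ with $\|b\|_1=1$, choose a grid point $a$ with $\|a-b\|_1\le k/m$. The vote $g_a$ maximizes $\langle a,\tilde u(\cdot)\rangle$ over $\mathcal G_j$, so

$$\langle b,\tilde u(g)\rangle\le\langle b,\tilde u(g_a)\rangle+2k/m.$$

By the separation theorem, $\tilde u(g)$ is within $2k/m$ of the convex hull of $\{\tilde u(g_a)\}_a$ in the maximum norm. The spanner represents every point of this hull with coefficients in $[-1,1]$. Hence there are $c_s\in[-1,1]$ such that, for every $z$,

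$$\Big|\mathbb E_zg-\sum_sc_s\mathbb E_zg_s\Big|\le2(k+1)\eta_z+2k/m.$$

By (10), (11) and Cauchy–Schwarz,

$$\Big|\sum_zw_z\mathbb E_z[g]\,e_z^{B_j}\Big|_r\lesssim\delta+\sum_zw_z\Big(\eta_z+\frac1m\Big)|e_z|_r\lesssim\ell\delta.$$

Removing the minor classes from the sum on the left changes it by at most

$$\sum_{z\text{ minor}}w_z|e_z|_r\le\sqrt{k\delta}\Big(\sum_zw_z|e_z|_r^2\Big)^{1/2}\lesssim\delta.$$

**Step 3: conclusion.** Apply Theorem 4.1 to the major classes, with $\beta\lesssim\ell\delta$, and add the weight of the minor classes. The total variation error is at most a constant times

$$\ell^{2k-1}(\ell\delta+\ell/m)+\ell^2\delta+\delta\lesssim\rho\,\ell^{2k+2}.$$

For the second claim, Proposition 2.2 and (10) give

$$\sum_zw_z\,d_{\rm TV}(P_{\mu_z},P_{\hat\mu_z})\lesssim\ell\sum_{z\text{ major}}w_z|e_z|_r+\min(1,k\delta)\lesssim\ell\sqrt\delta\lesssim\sqrt\rho\,\ell^2.$$

Each of the $2k$ groups uses $2k'^2$ advice numbers, which gives the stated count. ∎

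## E Omitted Details in Section 5

### E.1 Proof of Theorem 5.1 and Corollary 5.2

**The recursion.** Divide the data into $6k$ batches of size $m'=\lfloor m/(6k)\rfloor$. Each split divides a set of classes into two nonempty parts, so there are at most $2k-1$ calls. Give each call three fresh batches, and reserve one further batch for selection.

A call keeps the samples routed to it by the tests of its ancestors. If its classes have total weight $\omega$, it uses the first $m_0=\lfloor\omega m'/2\rfloor$ kept samples of each batch. The advice supplies $\omega$, $m_0$ and the names of the classes.

If $m_0=0$ or $\rho\ell>c_0$, the call returns the advised weights with arbitrary product distributions. The bounds of Theorem 4.2 then hold trivially, with $\rho=\infty$ when $m_0=0$.

**One advice string succeeds.** Consider the ideal run in which samples are routed by their hidden classes. Conditional on earlier calls, a call receives independent samples from the normalized mixture of its own classes. If $\rho\ell\le c_0$, Chernoff's bound makes it likely that its batches contain enough of them.

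Each call thus relies on five likely events: this one, and those of Propositions 2.1 and 2.3 and Theorems 3.2 and 4.2. With probability at least $0.99$, all of them hold in all calls.

Each test is applied only to batches that played no part in choosing it. The probability that any sample is misrouted is therefore at most $2km(mN)^{-3}\le0.01$. When none is, the actual run with the same advice equals the ideal run.

Every terminal call has $\omega\min(1,\rho)\lesssim\sqrt{N/m}$, and hence $\omega\min(1,\sqrt\rho)\lesssim(N/m)^{1/4}$. Combine the outputs of the terminal calls with their weights $\omega$. The resulting mixture $Q^*=\sum_zw_zP_{\hat\mu_z}$ satisfies

$$d_{\rm TV}(P,Q^*)\lesssim\ell^{2k+2}\sqrt{N/m},\qquad\sum_zw_z\,d_{\rm TV}(P_{\mu_z},P_{\hat\mu_z})\lesssim\ell^2(N/m)^{1/4}.\tag{12}$$

**Enumeration.** There are fewer than $k$ splits, each using $O(k^2q)$ advice numbers. A terminal call with $k'$ classes uses $O(k^2k'q)$ numbers, and the values $k'$ sum to at most $k$. The total is $O(k^3q)$.

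Run the algorithm with every advice string, using the same data and colors, and discard runs that do not return a valid mixture. This gives a list $\mathcal L$ of size $(mN)^{O(k^3q)}$. With probability at least $0.98$, it contains a mixture satisfying (12).

**Selection.** We use the minimum distance estimate (Devroye and Lugosi, 2001). Let $\mathcal A$ consist of the sets $\{x:Q(x)>Q'(x)\}$ for $Q,Q'\in\mathcal L$. Membership in these sets can be tested in polynomial time.

For $A\in\mathcal A$, estimate $P(A)$ from the reserved batch, and estimate each $Q(A)$ from $m$ simulated samples. By Hoeffding's inequality, with probability at least $0.99$ all estimates have error at most some $\zeta\lesssim\sqrt{\ell/m}$.

Return the candidate $\widehat P$ whose estimates are closest to those of $P$, uniformly over $\mathcal A$. Then

$$\max_{A\in\mathcal A}|\widehat P(A)-P(A)|\le d_{\rm TV}(P,Q^*)+4\zeta.$$

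The distance between $\widehat P$ and $Q^*$ is attained on a set in $\mathcal A$, so

$$d_{\rm TV}(P,\widehat P)\le3\,d_{\rm TV}(P,Q^*)+4\zeta.$$

The running time is polynomial in $m$, $N$ and $|\mathcal L|$. This proves Theorem 5.1, and solving for $m$ proves Corollary 5.2. ∎

### E.2 Proof of Corollary 5.3

Build $\mathcal L$ from the unlabeled items. The advice names the classes, so each candidate specifies a joint law of $(Z,X)$. By the second bound in (12), with probability at least $0.98$ some candidate's joint law is within $\gamma/4$ of the true one in total variation.

The error of any prediction rule differs by at most $\gamma/4$ under these two laws. The Bayes rule of that candidate therefore has excess error at most $\gamma/2$.

Among the Bayes rules of all candidates, return the one with the fewest mistakes on the labeled items. Since $\log|\mathcal L|\lesssim\log(2n/\gamma)$, Hoeffding's inequality shows that, with probability at least $0.99$, every empirical error is within $\gamma/4$ of its expectation. The returned rule then has excess error at most $\gamma$. ∎
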